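# QUASI-EXTREMALITY FOR STATIONARY CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

The second-order criterion of Agrachev and Gamkrelidze for quasi-extremality allows time-dependent perturbations. A planar polynomial example shows that for stationary perturbations there is no criterion of any finite order. For smooth systems at an equilibrium, and stationary perturbations that preserve it, an exact criterion is found for long time intervals. When the uncontrollable part of the linearization is one pair of complex modes, the criterion is found for every interval.

## INTRODUCTION

A control is quasi-extremal if arbitrarily small perturbations of the system make it locally extremal. Agrachev and Gamkrelidze [1] proved that this property is decided by the first two derivatives of the input-output map. Their perturbations depend on time even when the system does not. We ask whether the theorem can be improved so that a stationary system is perturbed only within the class of stationary systems.

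For a constant control whose trajectory has no self-intersections, the improvement is easy (Proposition 1). At an equilibrium it fails at every order. Consider
$$\dot z=(i+u^2)z+u^s,\qquad z,u\in\mathbb C,\quad z(0)=0,\quad s\ge 3 .$$
The zero control has the largest possible quasi-extremality index. Yet for $T>\pi$ no small stationary perturbation makes it locally extremal on $[0,T]$. If the term $u^s$ is deleted, it is locally extremal. Since $s$ is arbitrary, no finite jet decides the question (Theorem 3).

We also determine what replaces the second-order criterion when the perturbations preserve the equilibrium. All such small perturbations of a smooth system are locally controllable in some finite time if and only if two conditions hold: the Lie rank condition, and a frequency inequality for each *real* uncontrollable mode (Theorem 1). If the uncontrollable part is a single pair $\alpha\pm i\omega$, the criterion is of second order for $T\le\pi/\omega$ and is the Lie rank condition for $T>\pi/\omega$ (Theorem 2).

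The closest earlier results known to us are the following. The special role of real modes was found for linear systems with one-sided controls by Saperstone and Yorke [2] and Brammer [3]. Cerpa [4] and Cerpa and Crépeau [5] controlled the Korteweg–de Vries equation in large time by letting the drift rotate second-order variations. We use their idea for variations of arbitrary order. Frequency inequalities for the second variation are familiar from periodic control [6], and quadratic obstructions in small time are analyzed, for scalar input, in [7]. The calculus of variations of high order used below is standard [8, 9]. We know of no earlier necessary and sufficient condition of the kind given in Theorem 1.

Let us fix the notation and recall what is needed from [1]. We consider
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad x(0)=0, \tag{1}$$
with $f$ of class $C^\infty$. The reference control is always $u\equiv0$, and its trajectory $\bar x(t)$ is assumed to exist on $[0,T]$. All questions are local, so completeness of the fields plays no role. The input-output map $F=F_T:u(\cdot)\mapsto x(T)$ is smooth near zero in $L_\infty([0,T];\mathbb R^r)$.

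The zero control is *locally extremal* on $[0,T]$ if $F(0)$ is a boundary point of $F(\mathcal O)$ for some neighborhood $\mathcal O$ of zero. Otherwise we call the system *locally controllable in time $T$*.

Let $x_v$ be the solution of the linearized system with input $v$ and $x_v(0)=0$. Let $\Phi(t)$ be its transition matrix from time $t$ to time $T$. The first two differentials of $F$ at zero are
$$F'v=x_v(T),\qquad F^{(2)}(v,v)=\int_0^T\Phi(t)\,D^2f(\bar x(t),0)\big((x_v,v),(x_v,v)\big)\,dt. \tag{2}$$
The Hessian $F''$ is the restriction of $F^{(2)}$ to $\ker F'$, taken modulo $\operatorname{im}F'$. The corank is $k=\operatorname{codim}\operatorname{im}F'$. For a covector $\psi\perp\operatorname{im}F'$, the number $\operatorname{ind}\psi F''$ is the largest dimension of a subspace on which $\psi F''$ is negative definite. We use three results from Section 1 of [1].

**(A)** (Theorem 1.) If $k=0$, the control is not quasi-extremal. If $k>0$, its quasi-extremality index is $k-\min_{\psi\ne0}\operatorname{ind}\psi F''$, and it is quasi-extremal exactly when this number is positive.

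**(B)** (Proposition 2.) If $\psi F''(v,v)\ge c\|v\|_2^2$ on $\ker F'$ for some $\psi$ and some $c>0$, the control is locally extremal.

**(C)** (Lemma 2.) If $\operatorname{ind}\psi F''<\infty$, the form $\psi\Phi(t)D_u^2f(\bar x(t),0)$ is nonnegative for almost all $t$, and hence, by continuity, for all $t$.

## 1. Stationary Control Systems

**1°.** Let $S$ be the space of systems (1), with the topology of uniform convergence of all derivatives on compact sets. Let $S_0\subset S$ consist of the systems with $f(0,0)=0$. The input-output map of a system $g$ is denoted by $G$.

**Definition 1.** The zero control is *$S$-quasi-extremal* for $f$ on $[0,T]$ if $f$ is a limit of systems in $S$ for which this control is locally extremal on $[0,T]$. Replacing $S$ by $S_0$ defines *$S_0$-quasi-extremality*.

Each of these properties implies quasi-extremality in the sense of [1]. When the state can serve as a clock, the construction of [1] gives a converse.

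**Proposition 1.** *If $t\mapsto\bar x(t)$ is injective on $[0,T]$, then quasi-extremality of the zero control implies $S$-quasi-extremality.*

*Proof.* By (A), there is $\psi\neq0$ with $m=\operatorname{ind}\psi F''\le k-1$. The form $\psi F''$ is bounded in $L_2$. Fix $\varepsilon>0$, and approximate a basis of its negative spectral subspace by smooth functions $w_1,\dots,w_m$. If the approximation is close enough, then $\psi F''(v,v)\ge-\varepsilon\|v\|_2^2$ on
$$N=\{v\in\ker F':(w_l,v)_{L_2}=0,\ l=1,\dots,m\}.$$
Choose $e$ with $\psi e=1$, and choose $e_1,\dots,e_m\in\ker\psi$ independent modulo $\operatorname{im}F'$.

The trajectory is an embedded arc. Hence there are smooth functions $a,b_l,\hat w_l$ of $x$ whose values at $\bar x(t)$ are $\Phi(t)^{-1}e$, $\Phi(t)^{-1}e_l$, $w_l(t)$. Put
$$g=f+\varepsilon|u|^2a(x)+\delta\sum_l\langle\hat w_l(x),u\rangle b_l(x).$$
For $\delta\ne0$ we have $\ker G'=N$ and $\psi G'=0$. On $N$,
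$$\psi G''(v,v)=\psi F''(v,v)+(2\varepsilon+O(\delta))\|v\|_2^2.$$
For small $\delta$, (B) applies. ∎

**2°.** For the rest of this section $f\in S_0$. Put
$$A=D_xf(0,0),\qquad B=D_uf(0,0),\qquad C=\sum_j\operatorname{im}A^jB .$$
Then $\operatorname{im}F_T'=C$ for every $T>0$. The eigenvalues of $A$ on $\mathbb R^n/C$ are called *uncontrollable*. They are the numbers $\mu$ with $\operatorname{rank}(\mu I-A,B)<n$ [10]. Consequently, for $g\in S_0$ close to $f$, each uncontrollable eigenvalue of $g$ is close to one of $f$. The corank of such a $g$ does not exceed that of $f$.

Let $\mathcal L$ be the Lie algebra generated by the fields $f_\beta=\partial_u^\beta f(\cdot,0)$ for all multi-indices $\beta$, including the drift $f_0$. For a covector $\psi$, let $Q_\psi$ be the Hermitian extension of the quadratic form $\psi D^2f(0,0)$. We introduce two conditions.

**(L)** The values at $0$ of the fields in $\mathcal L$ fill $\mathbb R^n$.

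**(H)** For every real $\psi\ne0$ and $\alpha\in\mathbb R$ with $\psi A=\alpha\psi$ and $\psi B=0$, there exist $\nu\in\mathbb R$, $\xi\in C\otimes\mathbb C$, $\eta\in\mathbb C^r$ such that
$$(\alpha/2+i\nu)\xi=A\xi+B\eta,\qquad Q_\psi(\xi,\eta)<0. \tag{3}$$

Condition (H) involves only the 2-jet of $f$. It is vacuous if no uncontrollable eigenvalue is real.

**LEMMA 1.** *Let $\psi A=\alpha\psi$ and $\psi B=0$, with $\psi,\alpha$ real. Then (3) has a solution if and only if $\operatorname{ind}\psi F_T''>0$ for some $T$.*

*Proof.* For $v\in\ker F_T'$ put $(\xi,\eta)=e^{-\alpha t/2}(x_v,v)$, extended by zero outside $[0,T]$. Then
$$\dot\xi=(A-\alpha/2)\xi+B\eta,\qquad \xi(t)\in C,\qquad \psi F_T''(v,v)=e^{\alpha T}\int Q_\psi(\xi,\eta)\,dt .$$
If the integral is negative, then by Plancherel's theorem some value of the Fourier transform of $(\xi,\eta)$ satisfies (3).

Conversely, let (3) hold. The real and imaginary parts of $e^{i\nu t}(\xi,\eta)$ are bounded solutions of the displayed differential equation. The values of $Q_\psi$ on them add up to a negative constant. So for every $L$, one of them has integral at most $-cL$ over $[0,L]$, with $c>0$ fixed. The pair $(A-\alpha/2,B)$ is controllable on $C$. We can therefore join both ends of this solution to zero in unit time, changing the integral by a bounded amount. For large $L$ the integral remains negative. ∎

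**THEOREM 1.** *Let $f\in S_0$.*

*a) If (L) or (H) fails, then arbitrarily close to $f$ there is a system in $S_0$ for which the zero control is locally extremal on every interval $[0,T]$.*

*b) If (L) and (H) hold, there are a time $T_0$ and a neighborhood of $f$ in $S_0$ all of whose systems are locally controllable in every time $T\ge T_0$.*

*c) If (L) holds and all uncontrollable eigenvalues satisfy $|\operatorname{Im}\mu|>\omega>0$, one can take $T_0=c(n)/\omega$, where $c(n)$ depends only on $n$.*

*In particular, for all sufficiently large $T$, the zero control is $S_0$-quasi-extremal if and only if (L) or (H) fails.*

*Proof.* **I) Part a).** Suppose that (H) fails for $\psi$. By Lemma 1, $\psi F_T''\ge0$ for all $T$. Take $e$ with $\psi e=1$. By (2) and (B), the system $f+\varepsilon|u|^2e$ has the required property for every $\varepsilon>0$.

Suppose that (L) fails. We use a formal version of Nagano's theorem [11]. Choose $X_1,\dots,X_d\in\mathcal L$, $d<n$, whose values form a basis of $\mathcal L(0)$. Let $\varphi_l^t$ be their flows. The map
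$$\kappa(t)=\varphi_1^{t_1}\circ\dots\circ\varphi_d^{t_d}(0)$$
parametrizes a germ of a $d$-dimensional manifold $M$. For any smooth function $h$, the derivatives of $h\circ\kappa$ at zero are the numbers $(X_d^{a_d}\cdots X_1^{a_1}h)(0)$.

Every product of fields in $\mathcal L$ is a linear combination of these ordered monomials and of products whose leftmost factor vanishes at $0$. This follows by commuting factors and using induction on their number. So if $h|_M=0$, every such product applied to $h$ vanishes at $0$. In particular, $(f_\beta h)|_M$ is flat at $0$ for every $\beta$, that is, its Taylor series is zero.

Take local coordinates in which $M=\{x''=0\}$, and let $\rho(x',u)$ be the $x''$-component of $f(x',0,u)$. We have shown that $\rho$ is flat at the origin. Let $\chi$ be a cutoff function equal to 1 near the origin. By flatness,
$$g=f-\chi(x/\delta,u/\delta)\,(0,\rho(x',u))$$
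tends to $f$ in $S_0$ as $\delta\to0$. The system $g$ is tangent to $M$ near $(0,0)$. For each $T$, sufficiently small controls therefore reach only points of $M$. This proves a).

**II) Parts b) and c).** We first establish three lemmas.

**Definition 2.** A *variation* of duration $\tau$ is a germ of a smooth curve $\varepsilon\mapsto\gamma(\varepsilon)\in L_\infty([0,\tau];\mathbb R^r)$ with $\gamma(0)=0$. It has *value* $y$ and *order* $s\ge1$ if
$$F_\tau(\gamma(\varepsilon))=\varepsilon^sy+O(\varepsilon^{s+1}).$$
The set of all values is denoted by $K(\tau)$.

The substitutions $\varepsilon\to c\varepsilon^m$ show that $K(\tau)$ is a cone, and that finitely many variations can be given a common order. Waiting at the origin shows that $K(\tau)$ increases with $\tau$, and that local controllability persists when the time is increased. The curves $\varepsilon v$ show that $K(\tau)$ contains $C$ and all vectors $F_\tau^{(2)}(v,v)$ with $v\in\ker F_\tau'$.

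A *chain* of duration $T$ is a finite collection of variations $\gamma_l$ of common order $s$, placed on nonoverlapping subintervals of $[0,T]$. If $\gamma_l$ has value $y_l$ and ends at time $T-t_l$, its *transported value* is $\bar y_l=e^{t_lA}y_l$.

Apply the control $\gamma_l(a_l\varepsilon)$ on the $l$-th subinterval and zero elsewhere. Let $P(\varepsilon,a,p)$ be the resulting endpoint for the initial state $p$. Over an interval of length $\tau$, a control of size $O(\varepsilon)$ carries a point $q$ to the image of the origin plus $e^{\tau A}q+O(|q|(|\varepsilon|+|q|))$. Induction on the subintervals gives
$$P(\varepsilon,a,p)=\varepsilon^s\sum_la_l^s\bar y_l+O(\varepsilon^{s+1})\qquad\text{for }p=O(\varepsilon^{s+1}). \tag{4}$$
Thus all nonnegative combinations of the $\bar y_l$ belong to $K(T)$. If these combinations form a linear subspace $V$, we say that the chain *generates* $V$.

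An $A$-invariant subspace $V\subset K(\tau)$ is generated by a chain of duration $(n+1)\tau$. Indeed, $V$ is positively spanned by at most $n+1$ vectors, and their images under $e^{-tA}$ still lie in $K(\tau)$.

The next lemma is a formal version of the maximal rank argument of Krener [12].

**LEMMA 2.** *Let (L) hold and let $\delta>0$. There is a finite-dimensional space of controls such that the restriction $E$ of $F_\delta$ to it has a Jacobian minor of order $n$ that is not flat at zero.*

*Proof.* Consider spaces of piecewise constant controls with fixed switching times and total duration less than $\delta$, some pieces possibly being fixed at zero. Such a space can be extended to duration $\delta$ by an initial wait. Let $E(\xi)$ be its endpoint map, and let $\mathbb K$ be the field of fractions of $\mathbb R[[\xi]]$. Choose the space for which the Taylor series of $DE$ has the largest rank $d$ over $\mathbb K$. We must show that $d=n$.

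Call a field $X$ *tangent* if, as formal series, $X\circ E=DE\cdot w$ for some vector $w$ over $\mathbb K$. Equivalently, all minors of order $d+1$ of $(DE,\,X\circ E)$ are flat. Regard $w$ as a derivation of $\mathbb K$. Then $(Xh)\circ E=w(h\circ E)$ for every formal series $h$. Taking commutators, we see that the tangent fields form a Lie algebra.

Append to our controls a wait of small length $t$, followed by a constant control $\eta$ of small duration $\theta$. The new endpoint is $\Psi_\eta(E(\xi))$, where $\Psi_\eta$ is a local diffeomorphism. Put $Y_l=(D\Psi_\eta)^{-1}\partial_{\eta_l}\Psi_\eta$. By maximality of $d$, the minors of order $d+1$ of $(DE,\,Y_l\circ E)$ are flat in $(\xi,\eta)$, for all small $t,\theta>0$.

The minors containing the last column are linear in $Y_l$, so we may differentiate this column with respect to $\theta,t,\eta$. At $\theta=0$, the field $\partial_\theta Y_l$ is the pullback of $\partial_{u_l}f(\cdot,\eta)$ by the time-$t$ flow of $f_0$. Differentiating further at $t=0$, $\eta=0$, we find that all the fields
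$$(\operatorname{ad}f_0)^jf_\beta,\qquad j\ge0,\quad\beta\ne0,$$
are tangent. They generate an ideal $\mathcal I$ with $\mathcal L=\mathbb Rf_0+\mathcal I$. Since $f_0(0)=0$, condition (L) provides $n$ tangent fields that are independent at $0$. Hence $d=n$. ∎

**LEMMA 3.** *Suppose that a chain of duration $T$ generates a subspace $V$.*

*i) If $V=\mathbb R^n$, the system is locally controllable in time $T$.*

*ii) If $V\ne\mathbb R^n$ and (L) holds, then $K(T+\delta)\not\subset V$ for every $\delta>0$.*

*Proof.* The vector $-\sum\bar y_l$ is a nonnegative combination of the $\bar y_l$. Hence $\sum a_l^s\bar y_l$ vanishes at a point $a^0$ with positive coordinates. Choose $d=\dim V$ of the $\bar y_l$ that form a basis of $V$, and freeze the other coordinates of $a$ at their values in $a^0$. Then $a\mapsto\sum a_l^s\bar y_l$ is a local diffeomorphism onto a neighborhood of zero in $V$.

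In case i), (4) and the inverse function theorem show that $a\mapsto\varepsilon^{-s}P(\varepsilon,a,0)$ covers a neighborhood of zero for each small $\varepsilon\ne0$. The controls used have size $O(\varepsilon)$. This proves i).

In case ii), take $E$ from Lemma 2, and let $\Pi$ be a linear projection onto $V$. By (4) and the implicit function theorem, the equation
$$\varepsilon^{-s}\,\Pi P\big(\varepsilon,a,E(\varepsilon^{s+1}\xi)\big)=0$$
has a smooth solution $a=a(\varepsilon,\xi)$ near $(0,0)$. Put
$$y(\varepsilon,\xi)=P\big(\varepsilon,a(\varepsilon,\xi),E(\varepsilon^{s+1}\xi)\big)\in\ker\Pi .$$
For fixed $\xi$, this is the endpoint along a variation of duration $T+\delta$. Its first nonzero Taylor coefficient in $\varepsilon$, if there is one, lies in $K(T+\delta)\setminus V$.

It remains to exclude the possibility that $y$ is flat in $\varepsilon$ for all small $\xi$. In that case $\partial_\xi y$ is also flat in $\varepsilon$. The chain rule gives
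$$\varepsilon^{s+1}DE(\varepsilon^{s+1}\xi)=(\partial_pP)^{-1}\big(\partial_\xi y-\partial_aP\,\partial_\xi a\big).$$
The matrix $\partial_aP\,\partial_\xi a$ has rank at most $d<n$. So for each minor $\Delta$ of $DE$ of order $n$, the function $\Delta(\varepsilon^{s+1}\xi)$ is flat in $\varepsilon$ for all small $\xi$. Then $\Delta$ is flat at zero, contrary to Lemma 2. ∎

**LEMMA 4.** *Let $\tau,\omega>0$ and $\theta=2^n(\tau+2\pi/\omega)$. Let $\mu_l=\alpha_l+i\omega_l$ be a list of at most $n$ numbers with $\omega_l\ge\omega$. There is a finite sum $m(\mu)=\sum_Jc_Je^{t_J\mu}$ with the following properties:*

- *all $c_J>0$, and the $t_J$ lie in $[0,\theta]$, include $0$, and differ pairwise by at least $\tau$;*
- *the entire function $m$ is divisible by $\prod_l(\mu-\mu_l)(\mu-\bar\mu_l)$;*
- *$m$ has no zeros in the strip $|\operatorname{Im}\mu|<\pi/\theta$.*

*Proof.* Let $t_l$ be the least odd multiple of $\pi/\omega_l$ that is at least $\tau+t_1+\dots+t_{l-1}$. By induction, $t_1+\dots+t_l\le(2^l-1)(\tau+2\pi/\omega)$. Put
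$$m(\mu)=\prod_l\big(e^{t_l\mu}+e^{t_l\alpha_l}\big).$$
The exponents $t_J$ are the sums over subsets of the $t_l$, which gives the first property. The $l$-th factor vanishes at $\mu_l$ and $\bar\mu_l$, and each of its zeros satisfies $t_l|\operatorname{Im}\mu|\ge\pi$. ∎

By (4), such a function satisfies $m(A)K(\tau)\subset K(\theta+\tau)$.

We now prove b). Objects attached to a nearby system $g\in S_0$ carry the subscript $g$. Condition (L) is verified on finitely many brackets, so it holds for all $g$ close to $f$.

Choose $\omega>0$ smaller than $|\operatorname{Im}\mu|$ for every nonreal eigenvalue $\mu$ of $A$. For $g$ near $f$, write $\mathbb R^n=R_g\oplus N_g$, where $R_g$ and $N_g$ are the real spectral subspaces of $A_g$ for $|\operatorname{Im}\mu|<\omega$ and $|\operatorname{Im}\mu|>\omega$. The projection $\Pi_g$ onto $R_g$ along $N_g$ depends continuously on $g$.

*Step 1. There is $\tau_0$ such that, for all $g$ close to $f$, every nonzero covector annihilating $N_g$ takes a negative value on $K_g(\tau_0)$.*

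Otherwise there are systems $g_j\to f$ and unit covectors $\psi_j\to\psi$ such that $\psi_jN_{g_j}=0$ and $\psi_j\ge0$ on $K_{g_j}(j)$. This cone contains the subspace $C_{g_j}$, so $\psi_jA_{g_j}^lB_{g_j}=0$ for all $l$. In the limit, $\psi$ annihilates $N_f+C$.

On the annihilator of $N_f+C$, the operator $A$ has real spectrum. By the Jordan form, $\psi e^{tA}/|\psi e^{tA}|$ tends, as $t\to+\infty$, to a left eigenvector $\psi_\infty$ of $A$ with $\psi_\infty B=0$. By (H) and Lemma 1, there are $\tau$ and $v\in\ker F'_\tau$ with $\psi_\infty F^{(2)}_\tau(v,v)<0$. Therefore $\psi e^{tA}F^{(2)}_\tau(v,v)<0$ for all large $t$.

Place $n+1$ consecutive translates of $v$ at the beginning of a sufficiently long interval $[0,T]$. Their linearized trajectories have nonoverlapping supports. By (2), $\psi F_T^{(2)}$ is negative definite on their span. For large $j$, so is $\psi_jG^{(2)}_{j,T}$. This span has dimension $n+1$, so it contains a nonzero $w\in\ker G'_{j,T}$. For $j\ge T$, the vector $G^{(2)}_{j,T}(w,w)$ lies in $K_{g_j}(j)$, and $\psi_j$ is negative on it. This is a contradiction.

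*Step 2. There is $\tau_1$ such that $R_g\subset K_g(\tau_1)$ for all $g$ close to $f$.*

By Step 1, the cone $\Pi_gK_g(\tau_0)$ lies in no closed half-space of $R_g$, so its convex hull is $R_g$. The same is true of its images under $e^{l\tau_0A_g}$, $l=0,1,\dots$

We use the following theorem of Bárány [13]. If a point of $\mathbb R^d$ lies in the convex cone generated by each of $d$ sets, then it is a nonnegative combination of $d$ vectors, one from each set. Together with (4), this gives $\Pi_gK_g(n\tau_0)=R_g$.

Apply Lemma 4 with $\tau=n\tau_0$ to the eigenvalues of $A_g|_{N_g}$ in the upper half-plane, counted with multiplicity. By the Cayley–Hamilton theorem, $m(A_g)$ annihilates $N_g$. The number $\theta$ does not depend on $g$, while the imaginary parts of the eigenvalues on $R_g$ tend to zero as $g\to f$. Hence $m(A_g)$ is invertible on $R_g$ for $g$ close enough to $f$. We obtain
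$$R_g=m(A_g)K_g(n\tau_0)\subset K_g(\theta+n\tau_0).$$

*Step 3. Let $g$ satisfy (L). Let $V\subset K_g(\tau)$ be a proper $A_g$-invariant subspace such that all eigenvalues on $\mathbb R^n/V$ satisfy $|\operatorname{Im}\mu|\ge\omega$. Then $K_g(\tau')$ contains a strictly larger invariant subspace, where $\tau'=c_1(n)(\tau+1/\omega)$.*

A chain of duration $(n+1)\tau$ generates $V$. By Lemma 3, there is $y\in K_g((n+2)\tau)\setminus V$. Apply Lemma 4, with spacing $(n+2)\tau$, to the eigenvalues on $\mathbb R^n/V$ in the upper half-plane, counted with multiplicity. Then
$$\sum_Jc_Je^{t_JA_g}y\in V,\qquad c_J>0 .$$
Follow the chain generating $V$ by copies of the variation $y$ with transported values $e^{t_JA_g}y$. Since all $c_J$ are positive, the new chain generates the subspace
$$W=V+\operatorname{span}\{e^{t_JA_g}y\},$$
which contains $y$. Thus $W\subset K_g(\sigma)$ with $\sigma=(2n+3)\tau+\theta$.

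Let $V'$ be the smallest invariant subspace containing $W$. By analyticity, the subspaces $e^{tA_g}W$ span $V'$ as $t$ ranges over any interval. We can therefore successively choose $s_l\in[(2l-2)\sigma,(2l-1)\sigma]$, $l=1,\dots,n$, so that $\sum_le^{s_lA_g}W=V'$. By (4), $V'\subset K_g(2n\sigma)$. This completes Step 3.

Start with $V=R_g$ and apply Step 3 at most $n$ times. We get $K_g(\tau)=\mathbb R^n$ for a time $\tau$ independent of $g$. By Lemma 3, $g$ is locally controllable in time $(n+1)\tau$. This proves b).

For c), omit Steps 1 and 2 and start with $V=C_g\subset K_g(1/\omega)$. All the times in Step 3 are then bounded by $1/\omega$ times constants depending only on $n$. Theorem 1 is proved. ∎

**Remark 1.** The time in c) does not depend on the nonlinear terms, however high their order. It must grow with the dimension. The equation $(d^2/dt^2+1)^jy=u^2$ defines a system with $n=2j$ and eigenvalues $\pm i$, which satisfies (L). The function
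$$p(t)=\sin t\prod_{l=1}^{j-1}(l\pi-t)$$
solves the homogeneous equation and is nonnegative on $[0,j\pi]$. Integration by parts shows that $\int_0^Tpu^2dt$ is a nonzero linear function of the final state. Hence the zero control is locally extremal for $T\le j\pi$, and $c(2j)\ge j\pi$. We do not determine the true growth of $c(n)$.

## 2. Control Systems with One Pair of Uncontrollable Modes

**1°.** In this case the criterion can be given for every $T$.

**THEOREM 2.** *Let $f\in S_0$ have corank 2 and uncontrollable eigenvalues $\alpha\pm i\omega$, $\omega>0$.*

*a) Let $T>\pi/\omega$. Then the zero control is $S_0$-quasi-extremal if and only if (L) fails. In particular, (L) implies local controllability in time $T$.*

*b) Let $T\le\pi/\omega$. Then the zero control is $S_0$-quasi-extremal if and only if $\operatorname{ind}\psi F_T''=0$ for some nonzero $\psi\perp C$.*

*Proof.* A system $g\in S_0$ close to $f$ has no real uncontrollable eigenvalue. So either it has corank 0 and is locally controllable, or it has corank 2 and uncontrollable eigenvalues close to $\alpha\pm i\omega$. We identify $\mathbb R^n/C$ with $\mathbb C$ so that $A$ acts as multiplication by $\alpha+i\omega$.

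**I) Part a).** If (L) fails, apply Theorem 1a. Suppose that (L) holds. Both (L) and the inequality $T>\pi/\omega$ persist for nearby systems of corank 2. It therefore suffices to prove that $f$ itself is locally controllable in time $T$.

The subspace $C$ is generated by chains of arbitrarily short duration. By Lemma 3, for every $\delta>0$ there is $y\in K(\delta)\setminus C$. Choose $\theta$ with $\pi/\omega<\theta<\min(T,2\pi/\omega)$. In the quotient plane, the three angular gaps between
$$y,\qquad e^{\theta A/2}y,\qquad e^{\theta A}y$$
are all less than $\pi$. So these vectors positively span the plane. A short chain generating $C$, followed by three copies of $y$ with these transported values, generates $\mathbb R^n$. For small $\delta$ it fits into $[0,T]$, and Lemma 3 applies.

**II) Part b), sufficiency.** Let $\psi F_T''\ge0$, and suppose first that $T<\pi/\omega$. There is a vector $e$ such that
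$$\psi e^{tA}e=e^{\alpha t}\cos\omega(t-T/2)>0\qquad\text{on }[0,T].$$
By (2) and (B), the zero control is locally extremal for $f+\varepsilon|u|^2e$, $\varepsilon>0$.

If $T=\pi/\omega$, take $c<1$ close to 1. The form $\psi F''_{cT}$ is a restriction of $\psi F''_T$, so it is nonnegative. Perturb $f$ as above on $[0,cT]$, and multiply the resulting system by $c$.

**III) Part b), necessity.** Suppose that $\operatorname{ind}\psi F''>0$ for every nonzero $\psi\perp C$. Fix a finite-dimensional complement $Z$ to $\ker F'$.

This property persists for nearby systems of corank 2. Indeed, let $g_j\to f$ have corank 2, and let $\psi_jG_j''\ge0$ for unit covectors $\psi_j\to\psi$. For large $j$, the maps $G'_j|_Z$ are isomorphisms onto $\operatorname{im}G'_j$ with uniformly bounded inverses. So every $v\in\ker F'$ is a limit of vectors $v_j\in\ker G_j'$. It follows that $\psi\perp C$ and $\psi F''\ge0$, contrary to assumption. Thus it again suffices to prove that $f$ is locally controllable.

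Put $q(v)=F''(v,v)\in\mathbb R^2$. By the theorem of Dines [14], the image of a homogeneous quadratic map into $\mathbb R^2$ is convex. The image of $q$ lies in no half-plane, so $q$ is onto. By the same theorem, it is onto on a finite-dimensional subspace $X\subset\ker F'$ containing preimages of three positively spanning vectors.

We claim that $X$ contains a two-dimensional disc $D$ such that $q$ does not vanish on $\partial D$ and has nonzero winding number there. This is clear if $q|_X$ has a regular zero, so assume it has none. By Sard's theorem, $q|_X$ has a regular point $v_0$, and then $e=q(v_0)\ne0$. Choose $v_1\in X$ with $q(v_1)=-e$, and put $b=F''(v_0,v_1)$. Then
$$q(v_0\cos\theta+v_1\sin\theta)=e\cos2\theta+b\sin2\theta .$$
If $b$ is not parallel to $e$, this gives the required disc.

Suppose that $b$ is parallel to $e$. On the plane spanned by $v_0,v_1$, the map $q$ is then an indefinite scalar form times $e$. It has two independent zeros there, and at each of them the image of $dq$ contains $e$. Neither zero is regular, so both images equal $\mathbb Re$. Since $dq(v)$ is linear in $v$, the image of $dq(v_0)$ also lies in $\mathbb Re$. This contradicts the choice of $v_0$ and proves the claim.

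Let $B_Z$ be a large ball in $Z$. As $\varepsilon\to0$,
$$\varepsilon^{-2}F(\varepsilon^2z+\varepsilon v)\to F'z+\tfrac12F^{(2)}(v,v)$$
uniformly on $B_Z\times D$. Fix a complement to $C$ and deform the $C$-component of $F^{(2)}$ linearly to zero. No zeros appear on the boundary of $B_Z\times D$, and the limit map becomes the product of $F'|_Z$ and $q/2$. Its degree is therefore nonzero. Hence the image under $F$ of every neighborhood of the zero control contains a neighborhood of the origin. ∎

**2°.** We now allow all stationary perturbations, including those that move the equilibrium. Identify $\mathbb R^2$ with $\mathbb C$, take $n=r=2$, and put
$$f_\infty(z,u)=(i+u^2)z,\qquad f_s(z,u)=(i+u^2)z+u^s,\qquad s\ge3 .$$

**THEOREM 3.** *a) For every $T>0$, the zero control has quasi-extremality index 2 with respect to $f_s$.*

*b) It is $S$-quasi-extremal for $f_s$ if and only if $T\le\pi$. For $T>\pi$, every $g\in S$ sufficiently close to $f_s$ in the $C^s$ norm on the unit ball of $\mathbb C^2$ is locally controllable in time $T$.*

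*c) For every $T$, it is locally extremal for $f_\infty$, which has the same $(s-1)$-jet at the origin as $f_s$. It is also locally extremal for stationary systems arbitrarily close to $f_s$ in the $C^{s-1}$ norm.*

*Proof.* For $f_s$ we have $F'=0$ and $F''=0$, so a) follows from (A).

For $f_\infty$ the state never leaves the origin. The same holds, for small controls, for $f_s-\chi(u/\delta)u^s$, where $\chi$ is a cutoff function equal to 1 near zero. The $C^{s-1}$ norm of the subtracted term is $O(\delta)$. This proves c).

For $T\le\pi$, assertion b) follows from Theorem 2b. Let $T>\pi$. Suppose that $g_j\to f_s$ in the $C^s$ norm on the unit ball, and that the zero control is locally extremal for every $g_j$. For large $j$, the field $g_j(\cdot,0)$ has a unique zero $z_j$ near the origin, and $z_j\to0$. Passing to a subsequence, we need consider only two cases.

i) *All $z_j=0$.* The matrix $A_{g_j}$ has eigenvalues $\alpha_j\pm i\omega_j$ with $\omega_j\to1$, so the corank of $g_j$ is 0 or 2. The vector $\partial_{u_1}^sg_j(0,0)$ is nonzero, and together with its image under $A_{g_j}$ it spans the plane. Thus $g_j$ satisfies (L). For large $j$ we have $T>\pi/\omega_j$. So $g_j$ is locally controllable, by regularity or by Theorem 2a. This is a contradiction.

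ii) *All $z_j\ne0$.* Let $x_j(t)$ be the trajectory of the zero control. The difference $x_j-z_j$ satisfies a linear equation whose matrix tends uniformly to multiplication by $i$. Hence, uniformly on $[0,T]$,
$$x_j(t)-z_j=-e^{it}z_j+o(|z_j|),\qquad \Phi_j(t)\to e^{i(T-t)} .$$
Put $h_j(z)(v)=\frac12D_u^2g_j(z,0)(v,v)$. Since $s\ge3$, the maps $h_j$ converge in $C^1$ near the origin to $z\mapsto(v\mapsto zv^2)$. Therefore
$$h_j(x_j(t))(v)=h_j(z_j)(v)-e^{it}z_jv^2+o(|z_j|)\,|v|^2 .$$
By (A) and (C), there are unit covectors $\psi_j$ such that $\psi_j\Phi_j(t)h_j(x_j(t))(v)\ge0$ for all $t$ and $v$.

Divide this inequality by $\|h_j(z_j)\|+|z_j|$ and pass to the limit along a subsequence. We obtain a $\mathbb C$-valued quadratic form $q$ on $\mathbb R^2$ and numbers $\zeta,c\in\mathbb C$, with $\|q\|+|\zeta|=1$ and $|c|=1$, such that
$$\operatorname{Re}\big[c\,(e^{-it}q(v)-\zeta v^2)\big]\ge0\qquad\text{for all }t\in[0,T],\ v\in\mathbb C .$$
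Adding the inequalities for $t=0$ and $t=\pi$ gives $\operatorname{Re}(c\zeta v^2)\le0$ for all $v$. Hence $\zeta=0$. For each $v$, the sinusoid $\operatorname{Re}(ce^{-it}q(v))$ is then nonnegative on an interval longer than $\pi$. Hence $q=0$. This contradicts $\|q\|+|\zeta|=1$. ∎

Thus, for $T>\pi$, every finite jet of the single polynomial system $f_\infty$ is shared by a polynomial system whose zero control is not $S$-quasi-extremal. The theorem of [1] has no stationary counterpart in terms of any finite number of derivatives at the reference trajectory.

**Remark 2.** The term $u^2z$ is needed in Theorem 3, and the two notions in Definition 1 differ. For $\dot z=iz+u^s$, $s\ge3$, $T>\pi$, the zero control is not $S_0$-quasi-extremal, by Theorem 2a. But for $\varepsilon,\delta>0$ the system
$$\dot z=(i+\varepsilon|u|^2)(z-\delta)+u^s$$
has $G'=0$ and $G''(v,v)=-2\varepsilon\delta e^{iT}\|v\|_2^2$. By (B), the zero control is $S$-quasi-extremal. We do not give a general criterion for $S$-quasi-extremality at an equilibrium.

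## LITERATURE CITED

1. A. A. Agrachev and R. V. Gamkrelidze, "Quasi-extremality for control systems," Itogi Nauki i Tekhniki, Sovr. Probl. Mat., Noveishie Dostizheniya, **35**, 109–134 (1989).
2. S. H. Saperstone and J. A. Yorke, "Controllability of linear oscillatory systems using positive controls," SIAM J. Control, **9**, 253–262 (1971).
3. R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," SIAM J. Control, **10**, 339–353 (1972).
4. E. Cerpa, "Exact controllability of a nonlinear Korteweg–de Vries equation on a critical spatial domain," SIAM J. Control Optim., **46**, 877–899 (2007).
5. E. Cerpa and E. Crépeau, "Boundary controllability for the nonlinear Korteweg–de Vries equation on any critical domain," Ann. Inst. H. Poincaré Anal. Non Linéaire, **26**, 457–475 (2009).
6. S. Bittanti, G. Fronza, and G. Guardabassi, "Periodic control: a frequency domain approach," IEEE Trans. Automat. Control, **18**, 33–38 (1973).
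7. K. Beauchard and F. Marbach, "Quadratic obstructions to small-time local controllability for scalar-input systems," J. Differential Equations, **264**, 3704–3774 (2018).
8. A. J. Krener, "The high order maximal principle and its application to singular extremals," SIAM J. Control Optim., **15**, 256–293 (1977).
9. R. M. Bianchini and G. Stefani, "Controllability along a trajectory: a variational approach," SIAM J. Control Optim., **31**, 900–927 (1993).
10. M. L. J. Hautus, "Controllability and observability conditions of linear autonomous systems," Indag. Math., **31**, 443–448 (1969).
11. T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," J. Math. Soc. Japan, **18**, 398–404 (1966).
12. A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," SIAM J. Control, **12**, 43–52 (1974).
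13. I. Bárány, "A generalization of Carathéodory's theorem," Discrete Math., **40**, 141–152 (1982).
14. L. L. Dines, "On the mapping of quadratic forms," Bull. Amer. Math. Soc., **47**, 494–498 (1941).
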